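# MCMC Diagnostics Can't See a Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain can pass every item on a finite list of diagnostics without having converged. Matsui Smola (2026) proves this by solving for an initial law that hides from the list, then supplying a chain that keeps it hidden. We obtain the whole theorem from one formula: a transition operator that sends each function to its target mean plus a multiple of its least-squares residual. This chain passes the diagnostics after one step from almost every starting point. We also give a short proof of the companion theorem that slow modes make nearly optimal diagnostics, with a better constant and no eigenspace perturbation.

## 1 Introduction

Markov chain Monte Carlo (MCMC) output is usually accepted once a few monitored averages look right. These averages can be exactly right while the law of the chain is wrong.

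Take the uniform target on $[-1,1]$ and monitor the mean. From a state $x$, stay put with probability $1/8$. Otherwise, jump to a point $y$ with density proportional to $7-3xy$. Staying contributes $x/8$ to the next mean, and jumping contributes $-x/8$. The mean is therefore correct after every step. Yet a chain started at $x$ is still there after $t$ steps with probability $8^{-t}$, whereas the target has no atoms.

Matsui Smola (2026, Theorem 1) shows that every finite checklist can be fooled, for every target with a density. That proof has two stages. The first chooses $m+2$ disjoint sets of positive probability, finds a null vector of the matrix of monitor integrals over those sets, and rescales it into a perturbation of the target. The second builds a chain that preserves the perturbation. *Can we just write down the chain, as in the example?*

We can, because the jump density in the example comes from a linear regression on the monitor. Our contributions are:

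1. **One Formula.** We prove the certification impossibility by computing the powers of one explicit operator and applying them to the monitors and to the indicator of a point. No choice of sets, dimension count, or separately constructed perturbation is needed (Section 3).

2. **Slow Modes Without Angles.** We prove that slow modes give nearly optimal diagnostics by comparing them directly with an arbitrary rival checklist (Section 4).

## 2 Background

### 2.1 Diagnostics as Functions

Let $k$ be a bounded measurable positive-definite kernel on $\mathbb R^d$, with reproducing-kernel Hilbert space $\mathcal H$ and feature map $\phi$. Every $v\in\mathcal H$ is a bounded measurable function. A law $Q$ has mean embedding $\mu_Q=\mathbb E_Q[\phi(X)]$. The kernel is *characteristic* if distinct laws have distinct embeddings.

For a chain with target $\pi$ and time-$t$ law $\pi_t$, put $\delta_t=\mu_{\pi_t}-\mu_\pi$. The norm of $\delta_t$ is the maximum mean discrepancy $\operatorname{MMD}(\pi_t,\pi)$. A monitor $v\in\mathcal H$ reads

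$$
\langle v,\delta_t\rangle_{\mathcal H}=\mathbb E_{\pi_t}[v]-\mathbb E_\pi[v], \tag{1}
$$

and it *passes* when the reading is zero.

### 2.2 Related Work

Theorems 1 and 3 below are due to Matsui Smola (2026), apart from the refinements we point out. With no monitors, our chain reduces to the hold-or-refresh chain of that paper.

It is classical that finitely many expectations cannot determine an atomless law. Perturbing a measure by a bounded function orthogonal to the constraints goes back at least to Douglas (1964). Richter (1957) matches the expectations with a finitely supported measure. Closest to our argument, di Dio and Schmüdgen (2018, Theorem 15) insert a small atom at a prescribed point and restore the moments by convex duality. We restore them explicitly, in a way that also defines the chain.

The tool for this is the Christoffel–Darboux kernel (Simon, 2008). The same least-squares reweighting appears in survey calibration (Deville and Särndal, 1992) and control variates (Portier and Segers, 2019). Building reversible transitions from orthonormal expansions is also an established idea (Mena and Palma, 2020).

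The original proof of the slow-mode theorem passes through an alignment of eigenspaces, parallel to Tolkovsky et al. (2026). We instead use the test-subspace method familiar from lower bounds on widths (Pinkus, 1985). The resulting inequality resembles the second-order singular value bounds of Mathias and Stewart (1993). None of these results is assumed in our proofs.

## 3 Certification Impossibility

### 3.1 A Chain That Passes in One Step

*Which chain defeats a given checklist?* Let $Lf$ be the least-squares fit to $f$ under $\pi$, using the monitors and an intercept. For a small $\varepsilon>0$, we use

$$
Kf=\mathbb E_\pi[f]+\varepsilon\,(f-Lf). \tag{2}
$$

**Theorem 1 (Certification impossibility).** *Suppose $\pi$ has a density on $\mathbb R^d$ and $k$ is bounded and characteristic. Let $V$ be the span of any monitors $v_1,\dots,v_m\in\mathcal H$. There are a reversible, uniformly ergodic chain with target $\pi$ and an initial law for which*

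$$
\delta_t\perp V\qquad\text{and}\qquad\delta_t\neq0 \tag{3}
$$

*at every $t\ge0$. In particular $\pi_t\ne\pi$, and the further monitor $\delta_t/\|\delta_t\|_{\mathcal H}$ reads $\operatorname{MMD}(\pi_t,\pi)>0$. Started instead from $\pi$-almost any point, the same chain satisfies (3) at every $t\ge1$.*

*Proof sketch.* Taking the residual of a residual changes nothing, so $K^tf=\mathbb E_\pi[f]+\varepsilon^t(f-Lf)$. A monitor has zero residual, so it passes. The indicator of a point is its own residual, so an atom survives. Appendix A.1 gives the complete proof.

**Implications.** A stationary run of this chain gives the same zero readings, so the checklist cannot tell the two runs apart. The last sentence of the theorem goes beyond the original: the starting point need not be tailored to the monitors.

### 3.2 Other Initializations

*Would a start without atoms help?* Only a finite-dimensional family of such starts escapes the conclusion.

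**Corollary 2 (Initial laws with densities).** *Start the chain of Theorem 1 from $\nu\ll\pi$. Then (3) holds at every $t\ge1$, unless $d\nu/d\pi$ agrees almost everywhere with a linear combination of $1,v_1,\dots,v_m$.*

**Implications.** The original counterexample has a bounded positive density relative to $\pi$ and can mix arbitrarily slowly. Neither feature is part of its theorem, but our construction provides both (Appendix A.2).

## 4 Nearly Optimal Diagnostics

*How do the slow modes compare with the best checklist of the same length?* Keep $k$ bounded and characteristic. Let $\mathcal P$ be the transition operator of a $\pi$-reversible sampler, acting on the space $L^2_0(\pi)$ of square-integrable functions with mean zero. Put $Bh=\mathbb E_\pi[h(X)\phi(X)]$. An initial law $(1+h)\pi$ then gives $\delta_t=B\mathcal P^th$.

Fix a radius $R>0$ for the initial error. The largest discrepancy hidden from a span $V$, and its optimal value, are

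$$
\begin{aligned}
r_t(V)&=\sup\{\|B\mathcal P^th\|_{\mathcal H}:\ h\in L^2_0(\pi),\ \|h\|_2\le R,\ B\mathcal P^th\perp V\},\\
d_m(t)&=\inf_{\dim V\le m}r_t(V).
\end{aligned}
$$

We make the same gap assumption as Matsui Smola (2026, Theorem 4).

**(A) Spectral gap.** For some $0\le a<b<1$, the space $S\subset L^2_0(\pi)$ is spanned by $m\ge1$ orthonormal eigenfunctions of $\mathcal P$ whose eigenvalues have modulus at least $b$. On the orthogonal complement of $S$, we have $\|\mathcal Pf\|_2\le a\|f\|_2$.

The slow-mode monitors span $W=BS$. Set

$$
c=\min_{g\in S,\ \|g\|_2=1}\|Bg\|_{\mathcal H},\qquad
\gamma_t=\frac{\|B\|_{\mathrm{op}}^2}{c^2}\Big(\frac ab\Big)^{2t}.
$$

**Theorem 3 (Slow-mode diagnostics).** *Under (A), $c>0$, so $\gamma_t\to0$. At every $t\ge0$,*

$$
r_t(W)\le\sqrt{1+\gamma_t^2/2}\;\,d_m(t).
$$

*Proof sketch.* Suppose $\delta$ hides from $W$. Any rival list of $m$ monitors misses a direction in $W\oplus\mathbb R\delta$. Slow modes need very little initial error to remain visible at time $t$. The missed direction therefore carries a discrepancy almost as large as $\delta$ (Appendix B).

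**Implications.** The original proof identifies the optimal span as a covariance eigenspace, bounds its principal angle to $W$, and converts that angle into a residual bound. It gives the factor $(1-\gamma_t^2)^{-1/2}$ once $\gamma_t<1$. Our comparison needs none of these three steps, and its factor is no larger and valid at all times.

## 5 Discussion

The original proof of Theorem 1 is already short, so the saving there is modest. Two constructions become one, and the only linear algebra left is Gram–Schmidt. The saving is larger for Theorem 3, although our argument does not show that the optimal spans themselves approach $W$.

Like the original counterexample, the chain (2) depends on exact knowledge of $\pi$. It establishes a limit on what a checklist can certify and makes no claim about how often a practical sampler will fool one.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

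Apply Gram–Schmidt in $L^2(\pi)$ to $1,v_1,\dots,v_m$, skipping dependent terms. This gives bounded orthonormal functions $e_0=1,e_1,\dots,e_n$. For bounded measurable $f$, put

$$
p(x,y)=\sum_{j=0}^ne_j(x)e_j(y),\qquad Lf(x)=\int p(x,y)f(y)\,\pi(dy).
$$

Then $L1=1$, and $Lv_i=v_i$ almost everywhere. Let $M=\sup|p|\in[1,\infty)$ and $\varepsilon=1/(2M)$. The operator (2) has kernel

$$
K(x,A)=\varepsilon\mathbf 1_A(x)+\int_A\bigl(1-\varepsilon p(x,y)\bigr)\,\pi(dy).
$$

This is a Markov kernel because it is nonnegative and $K1=1$. It is $\pi$-reversible because $p$ is symmetric.

The residual $f-Lf$ is orthogonal to every $e_j$, including $e_0=1$, so $K$ multiplies it by $\varepsilon$. Hence

$$
K^tf=\mathbb E_\pi[f]+\varepsilon^t(f-Lf),\qquad t\ge1. \tag{4}
$$

In particular $|K^t(x,A)-\pi(A)|\le(1+M)\varepsilon^t$, which is uniform ergodicity.

Now take any $x$ with $Lv_i(x)=v_i(x)$ for all $i$; almost every $x$ qualifies. Apply (4) to $v_i$, and to $\mathbf 1_{\{x\}}$, which vanishes almost everywhere:

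$$
K^tv_i(x)=\mathbb E_\pi[v_i],\qquad K^t(x,\{x\})=\varepsilon^t>0=\pi(\{x\}).
$$

Start the chain at $x$ and let $t\ge1$. By (1), the first identity gives $\delta_t\perp V$. The second gives $\pi_t\ne\pi$, so $\delta_t\ne0$ because $k$ is characteristic. Starting from $\pi_0=K(x,\cdot)$ shifts time by one and gives (3) at every $t\ge0$. Finally, $\langle\delta_t/\|\delta_t\|,\delta_t\rangle=\|\delta_t\|=\operatorname{MMD}(\pi_t,\pi)$. ∎

### A.2 Proof of Corollary 2

Put $q(y)=\int p(x,y)\,\nu(dx)$, a linear combination of $1,v_1,\dots,v_m$. Integrating (4) against $\nu$ gives

$$
\nu K^t-\pi=\varepsilon^t(\nu-q\pi),\qquad t\ge1. \tag{5}
$$

So $\nu K^t\ne\pi$ unless $d\nu/d\pi=q$. Each monitor passes because $K^tv_i=\mathbb E_\pi[v_i]$ almost everywhere and $\nu\ll\pi$. ∎

**Bounded densities and slow mixing.** Choose a set $A$ with $0<\pi(A)<1/M$, and let $\nu=\pi(\cdot\mid A)$. Its density exceeds $M$ on $A$, while $|q|\le M$, so $\nu\ne q\pi$. By (5), the law $\pi_0=\nu K$ satisfies (3) and has a bounded density, at least $1/2$, relative to $\pi$. From this law, the lazy chain $(1-\rho)I+\rho K$ with $0<\rho\le1$ has

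$$
\pi_t-\pi=(1-\rho+\rho\varepsilon)^t(\pi_0-\pi).
$$

Thus (3) holds at all times, and the decay is as slow as we please.

## Appendix B: Proof of Theorem 3

First, $B$ is injective on $L^2_0(\pi)$. If $Bh=0$ with $h\ne0$, then normalizing the positive and negative parts of $h\pi$ gives two distinct laws with the same embedding, which is impossible. Since $S$ is finite-dimensional, $c>0$.

By scaling, take $R=1$. Write $T=B\mathcal P^t$, $\ell=cb^t$ and $\gamma=\gamma_t$. Self-adjointness makes $S^\perp$ invariant under $\mathcal P$. So (A) gives $TS=W$ and

$$
\|Tg\|\ge\ell\|g\|\quad(g\in S),\qquad
\|Tf\|^2\le\gamma\ell^2\|f\|^2\quad(f\perp S).
$$

Let $\delta=Th\perp W$ with $\|h\|\le1$ and $D:=\|\delta\|>0$. If no such $\delta$ exists, there is nothing to prove. Split $h=s+f$ with $s\in S$ and $f\perp S$. Since $Tf=\delta-Ts$ and $\delta\perp Ts$,

$$
D^2+\ell^2\|s\|^2\le\|Tf\|^2\le\gamma\ell^2.
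$$

It follows that

$$
D^2\le\gamma\ell^2,\qquad 2D\|s\|\le\gamma\ell. \tag{6}
$$

Now let $\dim V\le m$. Because $S\times\mathbb R$ has dimension $m+1$, it contains a nonzero pair $(g,\alpha)$ with

$$
y:=T(g+\alpha h)=Tg+\alpha\delta\perp V.
$$

Put $u=\ell\|g\|$ and $z=|\alpha|D$. As $Tg\perp\delta$, we have $\|y\|^2\ge u^2+z^2>0$. Using $\langle g,h\rangle=\langle g,s\rangle$ and (6),

$$
\begin{aligned}
D^2\|g+\alpha h\|^2
&\le D^2\|g\|^2+2|\alpha|D^2\|g\|\,\|s\|+\alpha^2D^2\\
&\le\gamma u^2+\gamma uz+z^2\\
&\le(1+\gamma^2/2)(u^2+z^2).
\end{aligned}
$$

The last step holds because the difference between its two sides is $\tfrac12(\gamma-1)^2u^2+\tfrac12(u-\gamma z)^2$.

The vector $y/\|g+\alpha h\|$ is the image under $T$ of a unit vector and is orthogonal to $V$. By the last display, its norm is at least $D/\sqrt{1+\gamma^2/2}$. Hence $D\le\sqrt{1+\gamma^2/2}\;r_t(V)$. Take the supremum over $\delta$ and the infimum over $V$. ∎
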